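# Infinitely Many Optimal Topologies in Unweighted Consensus Networks with Small Time-Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which undirected, unweighted graphs minimize the steady-state disagreement of a large noisy consensus network with uniform time-delay $\tau$. We treat sufficiently small fixed $\tau$, with the number of agents tending to infinity. For most such delays the optimal networks are locally regular trees. However, the optimum never passes directly from degree $d$ to degree $d+1$. The two regimes are separated by a window of length about $3.3\,\tau^3$ in which regular graphs are not optimal. Each window contains infinitely many intervals, each with a different optimal local topology. In these topologies the agents of exceptional degree keep a prescribed distance from one another, and perfect codes of every radius occur. We find the order and the asymptotic lengths of the intervals. This determines the optimal performance per agent and the optimal local topology for all small delays outside a set of relative measure $O(\tau^3)$.**

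## I. INTRODUCTION

*The aim of this paper* is to identify the unweighted graphs on which a large noisy consensus network performs best at a prescribed time-delay, and to follow these graphs as the delay varies.

*Literature Review:* The stability condition for uniform delay is due to [2]. The best performance over all *weighted* graphs was found in [3], [4] and extended to general outputs in [1]. It is attained by a complete graph whose weights vanish as the network grows. The same problem under topological constraints is left open in [3]. For unweighted graphs, [1] shows that the path is best at the largest tolerable delays, and that the ring is best at such delays among graphs with a cycle. Intermediate delays are treated there by greedy algorithms. Optimal architectures when the delay grows with the number of links are studied in [5], [6].

Without delay, Ramanujan and random regular graphs are known to be good sparse designs [7], [8], although irregular graphs can do better at small average degree [9]. The closest structural result is [10]. There, the graphs of our types with $r=1$ appear as minimizers of the adjacency spectral radius at a given average degree. We know of no earlier result in which the types with $r\ge2$ are optimal.

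The extremal graphs in [1] are regular or nearly so. This suggests a question: *as the delay decreases, does the optimal network simply step through the regular graphs?* For small delays and large networks, we show that it does not, and we describe what happens between the steps.

In Section III we reduce the problem to trees with two consecutive degrees. In Section IV we show that the nodes of one degree act as mutually repelling particles, and we determine exactly when regular graphs are optimal. Section V contains the main result, Theorem V.2, which gives infinitely many optimal topologies between any two consecutive large degrees. Section VI revisits two experiments of [1].

The mechanism resembles that of one-dimensional repulsive lattice gases [11], [12], with the difference that here the lattice is also being optimized. Three tools are borrowed: counting closed walks on the covering tree [13], the weighted Ihara–Bass identity [14], and the equations for Green functions on trees [15].

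## II. PRELIMINARIES AND DEFINITIONS

### A. Basic Definitions

Graphs are finite, simple and unweighted, except that universal covers may be infinite. A graph $H$ has $|H|$ nodes and Laplacian $L=D-A$. Its universal cover, taken componentwise, is $\tilde H$, and lifted operators carry a tilde. For a bounded operator $X$ on $\ell^2(\tilde H)$ that commutes with the deck transformations, let
$$\operatorname{tr}X=\sum_{v\in H}X(\tilde v,\tilde v),\qquad \|X\|_2^2=\operatorname{tr}X^*X .$$
This trace is positive and cyclic, and $|\operatorname{tr}XYZ|\le\|X\|_2\|Y\|_2\|Z\|$; see [17]. The matrix trace is written $\operatorname{Tr}$.

On a forest with degrees at most $d+1$, the indicator matrix $A_k$ of pairs at distance $k$ satisfies
$$\|A_k\|\le(k+1)(d+1)^{k/2}.\tag{1}$$
Indeed, root each tree and let $P$ be the child-to-parent matrix. Then $\|P\|\le\sqrt{d+1}$, and $A_k\le\sum_{i=0}^kP^i(P^{\mathsf T})^{k-i}$ entrywise.

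### B. The Network and Its Performance Measure

Consider $\dot x(t)=-Lx(t-\tau)+\xi(t)$ on a graph $G$ with $n$ nodes, where $\xi$ is standard white noise. Call $G$ *admissible* if it is connected and $\tau\lambda_n<\pi/2$. By [1], the steady-state expected squared deviation from the average is then
$$\rho(G;\tau)=\tau\sum_{i=2}^nF(\tau\lambda_i),\qquad F(x)=\frac{\cos x}{2x(1-\sin x)} .$$
The function $F$ is minimal at the root $z=0.739085\ldots$ of $\cos z=z$. Put $s=\sin z$, $\gamma=F''(z)$ and
$$d^*(\tau)=\frac z\tau-\frac s2,\qquad \mathcal I_d=\{\tau: d\le d^*(\tau)\le d+1\}.$$
The interval $\mathcal I_d$ has length of order $\tau^2$.

**Standing assumption.** Except in Section VI, $\tau\in\mathcal I_d$ and $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant. Thus $\tau\asymp1/d$. Constants in $O(\cdot)$ and $\asymp$ are absolute, whereas those in $O_\tau(\cdot)$ may depend on $\tau$.

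Let $\mathcal G_d$ be the class of graphs, connected or not, with all degrees in $\{d,d+1\}$. For $H\in\mathcal G_d$, (1) places the spectrum of $\tau\tilde L$ within $O(\sqrt\tau)$ of $z$. We define the *tree cost*
$$B(H)=\operatorname{tr}F(\tau\tilde L).$$

### C. Candidate Topologies

Let $(q,\sigma)$ be either $(d,+1)$ or $(d+1,-1)$. We regard $q$ as the ordinary degree and call nodes of degree $q+\sigma$ *marked*.

**Definition II.1.** Let $r\ge1$ and $1\le j\le q$. A graph has *type* $(r,j)$ if its nodes carry labels $0,\dots,r$ with the following numbers of neighbors.

| Label $i$ | with label $i-1$ | with label $i$ | with label $i+1$ |
|---|---|---|---|
| $0$ | $0$ | $0$ | $q+\sigma$ |
| $0<i<r$ | $1$ | $0$ | $q-1$ |
| $r$ | $j$ | $q-j$ | $0$ |

The infinite tree of this type is $T_{r,j}$.

The label of a node is its distance to the marked set. In $T_{r,1}$ the balls of radius $r$ around the marked nodes partition the tree, so these nodes form a perfect code. For both choices of $(q,\sigma)$, the tree $T_{1,q}$ is the $(d,d+1)$-biregular tree.

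A finite connected graph $H_{r,j}$ of type $(r,j)$ is built as follows. Take $q-j+1$ groups of $j$ copies of the radius-$r$ ball around a marked node. Within each group, identify corresponding leaves. Then join corresponding leaves of different groups.

We set $b_{r,j}=B(H_{r,j})/|H_{r,j}|$. The corresponding value for the $q$-regular tree is the Kesten–McKay integral [13]
$$b_q=\int_{-2\sqrt{q-1}}^{2\sqrt{q-1}}F\big(\tau(q-x)\big)\,\frac{q\sqrt{4(q-1)-x^2}}{2\pi(q^2-x^2)}\,dx .$$

### D. Problem Statement

We seek
$$\psi(\tau)=\lim_{n\to\infty}\frac1n\min\{\rho(G;\tau):G\text{ admissible},\ |G|=n\}.$$
A sequence of admissible graphs with $|G|\to\infty$ is *asymptotically optimal* if $\rho(G;\tau)/|G|\to\psi(\tau)$.

**Definition II.2.** One of the above trees $T$, with value $b$, is *the optimal phase* at $\tau$ if the following hold.

- $\psi(\tau)=\tau b$.
- Along every asymptotically optimal sequence, and for every fixed radius, all but $o(|G|)$ of the balls of $G$ are isomorphic to balls of $T$.

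## III. PROPERTIES OF THE PERFORMANCE ON UNWEIGHTED GRAPHS

**Lemma III.1.** Let $p$ range over $\{0\}\cup(\pi/2+2\pi\mathbb Z)$, with $\alpha_0=1/2$ and $\alpha_p=-1/p$ otherwise. Then
$$F(x)=\sum_p\frac{\alpha_p}{x-p},\qquad \gamma=\frac{1+s}{2z^2(1-s)}<4.7,\qquad zF'''(z)=-(1-s)\gamma .\tag{2}$$
Moreover, $F''\ge4.66$ on $(0,\pi/2)$.

For $0<\eta\le0.01$, let $F_\eta\le F$ be obtained by replacing the term $1/(2x)$ with $1/(2(x+\eta))$. Then $F_\eta''\ge4$ on $[0,\pi/2)$. The series $F_\eta(\frac34-y)=\sum_kf_ky^k$ converges for $|y|\le\frac34$, and
$$f_k\ge a_k:=\tfrac12(0.76)^{-k-1}-\tfrac2\pi(0.82)^{-k-1}>0\qquad(k\ge3).$$

*Proof.* We have $2xF(x)=\cot(\pi/4-x/2)$. Expanding the cotangent in partial fractions and subtracting its value at $0$ gives the series in (2). The derivatives at $z$ follow from $F'(x)=(x-\cos x)/(2x^2(1-\sin x))$ and $z^2=1-s^2$.

Every term of the series is convex on $(0,\pi/2)$. Keeping the two nearest poles and using Hölder's inequality, we get, also for $\eta=0$,
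$$F_\eta''(x)\ge\frac1{(x+\eta)^3}+\frac{4/\pi}{(\pi/2-x)^3}\ge\frac{(1+(4/\pi)^{1/4})^4}{(\pi/2+\eta)^3}.$$
This gives both convexity bounds.

A pole $p$ contributes $\pm|\alpha_p|\,|p-\frac34|^{-k-1}$ to $f_k$, and the sign is positive for poles to the left of $\frac34$. For $i\ge1$, the contribution of $\pi/2-2\pi i$ dominates that of $\pi/2+2\pi i$. The poles $-\eta$ and $\pi/2$ contribute at least $a_k$, which is positive because $(0.82/0.76)^4>4/\pi$. ∎

The next theorem shows that degrees outside $\{d,d+1\}$ and short cycles are both costly.

**Theorem III.2.** Let $G$ be admissible with $n$ nodes, where $n$ is large in terms of $\tau$. Let $G^\circ$ be obtained by deleting all links at nodes of degree above $3/(4\tau)$, and let $C_k$ count its $k$-cycles. There is $G'\in\mathcal G_d$ on the same nodes, differing from $G$ in $m$ links, such that
$$\frac{\rho(G;\tau)}\tau\ge B(G')+\frac{\tau^2}3m+\sum_{k\ge3}a_k\tau^kC_k-O_\tau(\sqrt n).\tag{3}$$

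*Proof.* Stability bounds all degrees by $\pi/(2\tau)$. Take $G'$ from Lemma A.1, with degrees $d'_v$ and Laplacian $L'$. Put $\delta_v=\deg_Gv-d'_v$ and $\eta=n^{-1/2}$.

*Step 1: passage to the cover.* Let $L^\circ=D_G-A_{G^\circ}$. It is an average of conjugates of $L$ by diagonal sign matrices. By convexity,
$$\rho/\tau\ge\operatorname{Tr}F_\eta(\tau L)-F_\eta(0)\ge\operatorname{Tr}F_\eta(\tau L^\circ)-O(\sqrt n).$$
Lift all matrices to the universal cover of $G\cup G'$. There $G'$ lifts to copies of its own cover, so $B(G')$ is unchanged.

On the nodes of degree at most $3/(4\tau)$, the matrix $Y=\frac34I-\tau L^\circ$ is nonnegative with row sums at most $\frac34$. The other nodes form $1\times1$ blocks. Now $\operatorname{Tr}Y^k$ is a sum over closed walks, and $\operatorname{tr}\tilde Y^k$ retains the walks whose lifts are closed. The two agree for $k\le2$. For $k\ge3$ the first exceeds the second by at least $\tau^kC_k$. Hence
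$$\operatorname{Tr}F_\eta(\tau L^\circ)\ge\operatorname{tr}F_\eta(\tau\tilde L^\circ)+\sum_{k\ge3}a_k\tau^kC_k .$$

*Step 2: comparison on the cover.* Put $\Delta=\tilde L^\circ-\tilde L'$. The trace of a product of two spectral projections is nonnegative. So the scalar inequality $F_\eta(x)\ge F_\eta(y)+F_\eta'(y)(x-y)+2(x-y)^2$ passes to traces (Klein's inequality). Near $z$, the functions $F_\eta,F_\eta'$ differ from $F,F'$ by $O(\eta)$. Therefore
$$\operatorname{tr}F_\eta(\tau\tilde L^\circ)\ge B(G')+\tau\operatorname{tr}\big[F'(\tau\tilde L')\Delta\big]+2\tau^2\operatorname{tr}\Delta^2-O_\tau(\sqrt n).\tag{4}$$

With $X=\tau\tilde L'-zI$, we have $F'(\tau\tilde L')=\gamma X+\frac12F'''(z)X^2+O(\tau^{3/2})$ in norm. The cover has no triangles. By (2), the entries of this operator are therefore, up to $O(\tau^{3/2})$:

- $\gamma\tau(d'_v-d^*-\frac12)$ on the diagonal;
- $-\gamma\tau$ on links of $G'$;
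- $0$ on the other links.

Let $m_+$, $m_-$ and $e$ count the links of $G'\setminus G^\circ$, $G^\circ\setminus G'$ and $G\setminus G^\circ$, and put $\bar m=m_++m_-$. Then
$$\bar m\le m+e,\qquad 2(m_--m_+)=\sum_v\delta_v-2e,\qquad \operatorname{tr}\Delta^2=\sum_v\delta_v^2+2\bar m.$$
The two middle terms on the right of (4) thus add up to $\tau^2$ times
$$\gamma\sum_v\delta_v(d'_v-d^*)+2\sum_v\delta_v^2-(\gamma-4)\bar m-\gamma e+O(\sqrt\tau)\Big(\sum_v|\delta_v|+\bar m\Big).$$

By Lemma A.1, the first sum is at least $-O_\tau(1)$, and $m\le\frac32\sum\delta_v^2+O_\tau(1)$. A node of degree above $3/(4\tau)$ has $\delta_v\ge0.01/\tau$, so $e=O(\tau)\sum\delta_v^2$. Since $\gamma-4<0.7$, the last display is at least $\frac12\sum\delta_v^2-O_\tau(1)\ge m/3-O_\tau(1)$. ∎

**Theorem III.3.** The limit $\psi(\tau)$ exists and equals $\tau\inf_{H\in\mathcal G_d}B(H)/|H|$. Along an asymptotically optimal sequence, $m=o(n)$, $\tau B(G')/n\to\psi(\tau)$, and $G$ has $o(n)$ cycles of each fixed length.

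*Proof.* The lower bound is (3). The upper bound follows from Lemma A.2, since $B$ is additive over components. Along an asymptotically optimal sequence, (3) then forces $\tau B(G')/n\to\psi$, $m=o(n)$ and $C_k=o(n)$. A cycle of $G$ that is not in $G^\circ$ meets one of at most $2m$ nodes of high degree. As degrees are bounded, there are $o(n)$ such cycles of each length. ∎

## IV. OPTIMALITY OF REGULAR TOPOLOGIES

### A. An Expansion of the Tree Cost

Fix $(q,\sigma)$, and put $u=1/(q-1)$ and $\zeta(t)=q-1/t-(q-1)t$. For each pole $p$, let $t_p$ be the smaller root, in modulus, of $\zeta(t)=p/\tau$. Then
$$t_0=u,\qquad t_p=(1+O(\tau))\frac{zu}{z-p},\qquad |t_p|\le0.9u\quad(p\ne0).\tag{5}$$
Define
$$\omega_p=\frac{\alpha_pt_p}{\tau(1-(q-1)t_p^2)}>0,\qquad \mathcal D[\Phi]=-\sum_p\omega_pt_p\Phi'(t_p).$$
We have $\sum_p\omega_p=O(1)$. The interaction strengths are
$$J_k=(k+1)(zu)^{2k+2}\sum_p\frac{|\alpha_p|}{|z-p|^{2k+3}}=\frac{(zu)^{2k+2}F^{(2k+2)}(z)}{2\,(2k+1)!}.$$
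Uniformly in $k\ge1$,
$$(k+1)\sum_p\omega_pt_p^{2k+2}=(1+O(\tau))J_k,\qquad J_k\asymp ku^{2k+2},\qquad J_{k+1}\le2u^2J_k.\tag{6}$$
The first estimate is uniform because $t_0=u$ exactly, while the relative share of the other poles decays geometrically in $k$.

Let $\varphi(y)=(\sqrt{1+4y}-1)/2$. Suppose each node $v$ of $H\in\mathcal G_d$ is assigned an analytic function $g_v(t)=t(1+O(\tau))$ on $|t|\le2u$. For a link $e=vw$, put $\varphi_e=\varphi(g_vg_w)$, and let $\chi_e=t(1+O(\tau))$ solve $\chi_e^2=\varphi_e/(1+\varphi_e)$.

On $\tilde H$, let $R(v,w)$ be the product of the $\chi_e$ along the path from $v$ to $w$, and zero if there is no path. Let $c$ be the diagonal operator with entries
$$c_v=(\deg v-\zeta)g_v-1-\sum_{e\ni v}\varphi_e .\tag{7}$$
Then $\|c\|=O(\tau)$. By (1), $\|R-I\|=O(\sqrt\tau)$, and $\|tR'\|=O(\sqrt\tau)$ for $|t|\le u$.

**Lemma IV.1.** For every such assignment, $B(H)=\mathcal D[\Phi]$, where
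$$\Phi=-\sum_v\log g_v+\sum_e\log(1+\varphi_e)+\sum_{m\ge1}\frac{(-1)^{m-1}}m\operatorname{tr}(Rc)^m.\tag{8}$$
If the $g_v$ are the diagonal entries of $(\tilde L-\zeta)^{-1}$, then $c=0$.

*Proof.* Multiplication shows that $R^{-1}$ has diagonal entries $1+\sum_{e\ni v}\varphi_e$, entries $-\chi_e/(1-\chi_e^2)$ on links, and zeros elsewhere. With $\Gamma=\operatorname{diag}\sqrt{g_v/t}$, it follows that
$$t\,\Gamma(\tilde L-\zeta)\Gamma=R^{-1}(I+Rc).\tag{9}$$
The logarithmic derivative $\operatorname{tr}(X^{-1}X')$ is additive on products. For $X=R^{-1}$ it equals $\sum_e2\chi_e\chi_e'/(1-\chi_e^2)=\sum_e(\log(1+\varphi_e))'$. Hence $\Phi'=-\zeta'\operatorname{tr}(\tilde L-\zeta)^{-1}$. Since $\zeta'=(1-(q-1)t^2)/t^2$, the series (2) gives $B=\mathcal D[\Phi]$.

For the last claim, write $\mathcal R=(\tilde L-\zeta)^{-1}$ and fix a link $vw$. Restrict $\tilde L-\zeta$ to the two sides of this link. The restrictions are invertible by (1). Let $a$ and $b$ be the diagonal entries of their inverses at $v$ and $w$. By Schur complementation,
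$$(\mathcal R_{vv},\mathcal R_{ww},\mathcal R_{vw})=(a,b,ab)/(1-ab),$$
so $\mathcal R_{vw}=\varphi(\mathcal R_{vv}\mathcal R_{ww})$. The diagonal of $(\tilde L-\zeta)\mathcal R=I$ now reads $c_v=0$. ∎

We bound the terms of order $m\ge3$ in such series by
$$\tfrac1m\big|t(\operatorname{tr}X^m)'\big|\le\|X\|_2^2\,\|X\|^{m-3}\,\|tX'\|.\tag{10}$$

### B. Marked Nodes Repel

**Lemma IV.2.** Let $H\in\mathcal G_d$ have $N$ marked nodes, and $N_k$ nonbacktracking walks of length $k$ from a marked node to a marked node. Then
$$B(H)=|H|\,b_q-hN+U(H),\qquad U(H)=(1+O(\tau))\sum_{k\ge1}J_kN_k.\tag{11}$$
The function $h=h_\sigma(\tau)$ does not depend on $H$, and
$$h=\sigma\gamma\tau^2\big(d^*-d-\tfrac12\big)+O(\tau^3),\qquad \frac{dh}{d\tau}=-\sigma\gamma z+O(\tau),\qquad \frac{dU}{d\tau}=O(\tau^{-2})\,U.\tag{12}$$

*Proof.* Take $g_v=t/(1-t^2)$ at every node. Then $\chi_e=t$ and $c=\kappa\Pi$, where $\kappa=\sigma t/(1+t)$ and $\Pi$ projects onto the marked nodes. Put $K=\Pi R\Pi-\Pi$ and $\beta=\kappa/(1+\kappa)$. Then $I+\kappa\Pi R\Pi=(I+\kappa\Pi)(I+\beta K)$.

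The graph has $(q|H|+\sigma N)/2$ links. So (8) and cyclicity give the identity in (11), with
$$h=-\mathcal D\big[\log(1+\kappa)-\tfrac\sigma2\log(1-t^2)\big],\qquad U=\mathcal D[\operatorname{tr}\log(I+\beta K)].$$

We have $\operatorname{tr}K=0$ and $\operatorname{tr}K^2=\sum_kN_kt^{2k}$. By (6), the quadratic term of $U$ is $(1+O(\tau))\sum J_kN_k$. Both $\|\beta K\|$ and $\|t(\beta K)'\|$ are $O(\tau^{3/2})$, so by (10) the higher terms are absorbed in the error.

Next, $h=\sum_p\omega_p\big(\sigma t_p-(1+\sigma)t_p^2\big)+O(\tau^3)$. With $y_p=\tau/(\tau q-p)$ we have $t_p=y_p(1+(q-1)t_p^2)$. Hence (2) gives
$$\begin{aligned}\sum_p\omega_pt_p&=\frac1\tau\sum_p\alpha_py_p^2\big(1+3qy_p^2+O(\tau^2)\big)\\&=-\tau F'(\tau q)-\tfrac12\tau^2zF'''(z)+O(\tau^3)=\gamma\tau^2\big(d^*-q+\tfrac12\big)+O(\tau^3).\end{aligned}$$
Similarly $\sum_p\omega_pt_p^2=\gamma\tau^2/2+O(\tau^3)$. This proves the formula for $h$.

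Finally, $t_p$ and $\omega_p$ are analytic in $\tau$ within distance $d^{-2}$ of $\mathcal I_d$ in the complex plane. On that set, (5), the formula for $h$ and the bound $|U|=O(\sum J_kN_k)$ hold with the same proofs. Cauchy's estimate gives the two derivatives. ∎

We record the interaction in the candidate topologies. Let
$$S_0=1,\qquad S_r=(q+\sigma)(q-1)^{r-1},\qquad V_r=S_0+\dots+S_r .$$
The graph $H_{r,j}$ has $V_{r-1}+S_r/j$ nodes per marked node. Let $U_{r,j}$ be its interaction per marked node. We also let $H_{0,1}$ be the complete graph of degree $q+\sigma$, in which every node is marked.

In type $(r,j)$, a nonbacktracking walk from a marked node begins with the labels $0,1,\dots,r$, and a walk into a marked node ends with $r,\dots,1,0$. Per marked node, this gives $N_k=0$ for $k<2r$, and
$$N_{2r}=S_r(j-1),\qquad N_{2r+1}=S_rj(q-j),\qquad N_{2r+l}\le S_rj(d+1)^l.$$
By (6) and (11),
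$$U_{r,1}=(1+O(\tau))S_{r+1}J_{2r+1}\quad(r\ge0),\qquad U_{r,j}=(1+O(\tau))(j-1)S_rJ_{2r}\quad(j\ge2).\tag{13}$$
For $r=0$ we used $N_k=S_1(q+\sigma-1)^{k-1}$.

**Theorem IV.3.** For $d\ge d_0$ there are $\tau_d^-<\tau_d^+$ in $\mathcal I_d$, with $d^*(\tau_d^\pm)=d+\frac12+O(\tau)$, such that the following hold for $\tau\in\mathcal I_d$.

1. If $\tau\ge\tau_d^+$, then $\psi=\tau b_d$. If $\tau\le\tau_d^-$, then $\psi=\tau b_{d+1}$. When the inequality is strict, the corresponding regular tree is the optimal phase.
2. In the window $W_d=(\tau_d^-,\tau_d^+)$, no sequence of regular graphs is asymptotically optimal.
3. The length of $W_d$ is $\big(F^{(4)}(z)/(6\gamma)+O(\tau)\big)\tau^3$, where $F^{(4)}(z)/(6\gamma)=3.29\ldots$

*Proof.* By (12), $h_\sigma$ is strictly monotone on $\mathcal I_d$ and has a unique zero $\tau_d^\sigma$, at the stated position.

If $h\le0$, then (11) gives $B(H)\ge|H|b_q+|h|N$. Part 1 follows from Theorem III.3.

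Applying (11) to $H_{0,1}$ gives $b_{q+\sigma}=b_q-h_\sigma+(1+O(\tau))dJ_1$. Adding the two instances of this identity,
$$h_++h_-=(2+O(\tau))\,dJ_1=\big(zF^{(4)}(z)/6+O(\tau)\big)\tau^3 .\tag{14}$$
With (12), this proves $\tau_d^-<\tau_d^+$ and part 3.

In $W_d$ both $h_+$ and $h_-$ are positive. Since $U_{r,1}\to0$ as $r\to\infty$, we have $b_{r,1}<b_q$ for large $r$. Thus $\psi<\tau b_q$ for both values of $q$. By Theorem III.3, an asymptotically optimal sequence of regular graphs would have a subsequence of one degree $q\in\{d,d+1\}$, with $o(n)$ marked nodes in $G'$. Then (11) would give $\psi\ge\tau b_q$, a contradiction. ∎

## V. OPTIMAL TOPOLOGIES BETWEEN CONSECUTIVE DEGREES

The error in (11) is too large to establish the exact optimality of an irregular tree. We therefore expand around $T_{r,j}$ itself, so that errors arise only where a graph departs from this type.

Fix $(r,j)$. Label each node of $H\in\mathcal G_d$ by the minimum of $r$ and its distance to the marked set. For a node $v$ with label $i$, define $x_v$ and $y_v$ as follows.

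- If $i<r$, then $x_v$ is the number of neighbors with label $i$. If $i=r$, then $x_v=0$.
- If $i\ge1$, then $y_v$ is the number of neighbors with label $i-1$, minus the number prescribed in Definition II.1. If $i=0$, then $y_v=0$.

Note that $y_v\ge0$ when $i<r$. Call $v$ a *defect* if $(x_v,y_v)\ne(0,0)$. Let $X_i$ and $Y_i$ be the sums of $x_v$ and $y_v$ over label $i$. Put
$$Q_v=y_v^2J_{2i}\ \text{ if }y_v\ne0,\qquad Q_v=x_v^2J_{2i+2}\ \text{ if }y_v=0.$$

**Lemma V.1.** There are real numbers $\mu_i,\nu_i$, independent of $H$, such that for every $H\in\mathcal G_d$,
$$B(H)-|H|\,b_{r,j}=\sum_{i=0}^{r-1}\mu_iX_i+\sum_{i=1}^r\nu_iY_i+(1+O(\tau))\sum_vQ_v.\tag{15}$$

*Proof.* Let $g_i(t)$ be the diagonal entry of $(\tilde L-\zeta)^{-1}$ at label $i$ in $T_{r,j}$. We apply Lemma IV.1 to $H$, assigning $g_i$ to each node with label $i$.

*Step 1: the functions $g_i$.* Work on $T_{r,j}$ with the notation of Lemma IV.2. By (9) and the Woodbury identity,
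$$g_i=\frac t{1-t^2}\Big(1-\beta\,\mathbf k^{\mathsf T}(I+\beta K)^{-1}\mathbf k\Big).$$
Here $\mathbf k$ lists $t^{\operatorname{dist}(v,w)}$ over marked $w$, and $v$ has label $i$.

At most $j(d+1)^{k-r}$ marked nodes lie at distance $k\ge r$ from $v$. If $i<r$, one marked node lies at distance $i$ and all others at distance at least $2r-i$. So for $|t|\le2u$ the bilinear form equals $t^{2i}(1+O(\tau))$ when $i<r$. When $i=r$ it is $O(j|t|^{2r})=O(\tau|t|^{2r-2})$. Consequently $g_i=t(1+O(\tau))$, and
$$g_l-g_i=\sigma t^{2i+2}(1+O(\tau))\qquad(0\le i<l\le r).\tag{16}$$

*Step 2: the entries of $c$.* Expression (7) vanishes on $T_{r,j}$ by Lemma IV.1. Subtracting it, a node of $H$ with label $i<r$ has
$$c_v=y_v\big[\varphi(g_ig_{i+1})-\varphi(g_ig_{i-1})\big]+x_v\big[\varphi(g_ig_{i+1})-\varphi(g_i^2)\big],$$
where the first term is absent for $i=0$. A node with label $r$ has $c_v=y_v[\varphi(g_r^2)-\varphi(g_rg_{r-1})]$. By (16) and $x_vt^2=O(\tau)$,
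$$c_v=\sigma e_vt^{k_v}(1+O(\tau)),\qquad (e_v,k_v)=\begin{cases}(y_v,\,2i+1),&y_v\ne0,\\(x_v,\,2i+3),&y_v=0.\end{cases}$$
For $|t|\le u$, Cauchy's estimate gives $tc_v'=(1+O(\tau))k_vc_v$ and $t\chi_e'=(1+O(\tau))\chi_e$. As $k_v\ge3$, both $\|c\|$ and $\|tc'\|$ are $O(\tau^2)$.

*Step 3: the terms $m\ge2$ of (8).* We have $\operatorname{tr}(Rc)^2=\sum_{v,w}c_vc_wR(v,w)^2$. By (6), the diagonal terms contribute
$$(1+O(\tau))\sum_p\omega_p\sum_vk_vc_v(t_p)^2=(1+O(\tau))\sum_vQ_v$$
to $B(H)$.

If $v$ and $w$ are at distance $l\ge1$, then $|k_v-k_w|\le2l+2$. Therefore
$$\big|t\big(c_vc_wR(v,w)^2\big)'\big|=O\big(l(2u)^{2l}\big)\big(k_v|c_v|^2+k_w|c_w|^2\big).$$
At most $(d+1)^l$ nodes lie at distance $l$ from a given node, so these terms sum to $O(\tau)\sum_vk_v|c_v|^2$. By (10), the terms $m\ge3$ obey the same bound.

*Step 4: the remaining terms.* Since $\operatorname{tr}Rc=\sum_vc_v$, the rest of (8) is a linear function of the numbers of nodes and links with given labels. Let $n_i$ count the nodes with label $i$, and let $m_i$ count the links between labels $i-1$ and $i$. Then, for $0<i<r$,
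$$m_1=(q+\sigma)n_0-X_0,\quad n_i=m_i-Y_i,\quad m_{i+1}=qn_i-m_i-X_i,\quad jn_r=m_r-Y_r.$$
There are $X_i/2$ links within label $i<r$, and $(qn_r-m_r)/2$ within label $r$.

Thus all counts are linear in $(n_0,X,Y)$. The coefficient of $n_0$ in $|H|=\sum n_i$ is positive, so they are also linear in $(|H|,X,Y)$. Evaluating at $H_{r,j}$ shows that the coefficient of $|H|$ in $B(H)$ is $b_{r,j}$. ∎

**Theorem V.2.** Let $d\ge d_0$, and let $(q,\sigma)$ be $(d,+1)$ or $(d+1,-1)$. For every $r\ge1$ and $1\le j\le q$ there is a closed interval $I_{r,j}\subset W_d$ on which $T_{r,j}$ is the optimal phase. In particular, $\psi(\tau)=\tau b_{r,j}$ there. These intervals have the following properties.

1. Uniformly in $r$ and $j$,
$$|I_{r,j}|=\frac{2+O(\tau)}{\gamma z}\times\begin{cases}(1+j/q)\,S_rJ_{2r}\ \asymp\ r(q-1)^{-3r-2},&j<q,\\ S_rJ_{2r-1}\ \asymp\ r(q-1)^{-3r},&j=q.\end{cases}$$
2. They converge to $\tau_d^\sigma$ in the order
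$$I_{1,q},\ I_{1,q-1},\dots,I_{1,1},\ I_{2,q},\dots,I_{2,1},\ I_{3,q},\dots$$
3. The intervals for the two choices of $(q,\sigma)$ together cover $W_d$ except for a set of measure $O(\tau^5)$. This is a fraction $O(\tau^3)$ of $\mathcal I_d$.

*Proof.* By (12), we may use $h$ as a coordinate on $\mathcal I_d$. It ranges over an interval that extends to distance of order $\tau^2$ on each side of zero. We find the coefficients in (15) by evaluating that identity on graphs of other types.

*Step 1: transition points.* Fix $r$. Let $H_{r,0}$ be a $q$-regular graph, and put $b_{r,0}=b_q$ and $U_{r,0}=0$. For $0\le j\le q$, the fraction of nodes of $H_{r,j}$ with label $r$ is
$$\theta_j=\frac1{1+jV_{r-1}/S_r}=\frac{1+O(\tau)}{1+j/q}.$$
By (11), $b_{r,j}=b_q+(U_{r,j}-h)j\theta_j/S_r$.

Put $E_j=b_{r,j}-b_{r,j-1}$. We have $j\theta_j-(j-1)\theta_{j-1}=\theta_j\theta_{j-1}$ and $S_rJ_{2r}=O(\tau^5)$. So (12) and (13) give
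$$\frac{dE_j}{dh}=-\frac{\theta_j\theta_{j-1}}{S_r}+O\Big(\frac{j^2J_{2r}}{\tau^2}\Big)=-(1+O(\tau))\frac{\theta_j\theta_{j-1}}{S_r}.\tag{17}$$
Evaluating (15) for $(r,j)$ at $H_{r,j-1}$, and at $H_{r,j+1}$ when $j<q$, gives
$$E_j=\theta_{j-1}\big(\nu_r-(1+O(\tau))J_{2r}\big),\qquad E_{j+1}=\theta_{j+1}\big(\nu_r+(1+O(\tau))J_{2r}\big).\tag{18}$$

By (13), $E_1$ vanishes at a positive value $h_1=O(\tau)S_rJ_{2r}$. If $E_j$ vanishes at $h_j$ and $j<q$, then (18) gives $E_{j+1}(h_j)=(2+O(\tau))\theta_{j+1}J_{2r}$. By (17), $E_{j+1}$ then vanishes at
$$h_{j+1}=h_j+(2+O(\tau))(1+j/q)S_rJ_{2r}.\tag{19}$$
In particular, $h_q=O(qS_rJ_{2r})=O(\tau)S_rJ_{2r-1}$.

Let $C$ be a large absolute constant and put $\varepsilon_r=C\tau S_rJ_{2r}$. In the coordinate $h$, define
$$I_{r,j}=[h_j+\varepsilon_r,\ h_{j+1}-\varepsilon_r]\quad(j<q),\qquad I_{r,q}=[h_q+\varepsilon_r,\ (2-C\tau)S_rJ_{2r-1}].$$
These intervals lie in $W_d$ by (14). In Steps 2–4, $\tau\in I_{r,j}$.

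*Step 2: defects with label $r$.* By (17) and (18), $\nu_r\le(1-C'\tau)J_{2r}$, where $C'$ can be made as large as we wish through the choice of $C$. If $j<q$, we also have $\nu_r\ge-(1-C'\tau)J_{2r}$. If $j=q$, then $y_v\le0$ at label $r$. In both cases, a defect with label $r$ contributes at least
$$\nu_ry_v+(1-O(\tau))J_{2r}y_v^2\ge\tau J_{2r}$$
to the right side of (15).

*Step 3: defects with smaller labels.* We show that $\mu_i>0$ and $\nu_i>0$ for $i<r$. Both $h$ and $U_{r,j}$ are $O(S_rJ_{2r-1})$.

Evaluate (15) at $H_{i,1}$ with $0\le i<r$, using (11) for the left side. Per marked node, $X_i=S_{i+1}$ and $\sum Q_v=O(\tau)S_{i+1}J_{2i+1}$, while all other $X$ and $Y$ vanish. By (13),
$$\mu_i=(1+O(\tau))J_{2i+1}-\frac1{S_{i+1}}\Big(h-\frac{(h-U_{r,j})V_i}{V_{r-1}+S_r/j}\Big).\tag{20}$$
There are three cases.

- If $i<r-1$, the last term is $O(\tau)J_{2i+1}$ by (6).
- If $i=r-1$ and $j<q$, the same holds, because $h$ and $U_{r,j}$ are then $O(\tau)S_rJ_{2r-1}$.
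- If $i=r-1$ and $j=q$, then (20) reads $\mu_{r-1}=(1+O(\tau))J_{2r-1}-(\frac12+O(\tau))h/S_r$. This is positive on $I_{r,q}$ when $C$ is large.

In every case $0<\mu_i=O(J_{2i+1})$.

Now evaluate (15) at $H_{i,2}$ with $1\le i<r$. Per marked node there are $S_i/2$ defects, each with $y_v=1$ and $x_v=q-2$. By (11) and (13),
$$\frac{S_i}2\Big(\nu_i+(q-2)\mu_i+(1+O(\tau))J_{2i}\Big)=(1+O(\tau))S_iJ_{2i}+O(S_rJ_{2r-1}).$$
By (6), $q\mu_i=O(\tau)J_{2i}$ and $S_rJ_{2r-1}=O(\tau)S_iJ_{2i}$. Hence $\nu_i=(1+O(\tau))J_{2i}>0$.

*Step 4: optimality.* Steps 2 and 3 give a number $a>0$, independent of $H$, such that
$$B(H)\ge|H|\,b_{r,j}+a\cdot\#\{\text{defects of }H\}\qquad(H\in\mathcal G_d).$$
Equality holds for $H_{r,j}$, so $\psi=\tau b_{r,j}$ by Theorem III.3.

By the same theorem, along an asymptotically optimal sequence there are $o(n)$ defects in $G'$, $o(n)$ changed links, and $o(n)$ cycles of each length. Degrees are bounded, so all but $o(n)$ balls of a fixed radius avoid all three. Such a ball is isomorphic to a ball of $T_{r,j}$.

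*Step 5: the intervals.* Part 1 follows from the definition of the intervals, (19) and (12).

The upper end of $I_{r+1,q}$ is $O(\tau)S_rJ_{2r}$, which is below $\varepsilon_r$ when $C$ is large. Together with (19), this gives part 2.

Below the upper end of $I_{1,q}$, the uncovered positive values of $h$ have total measure
$$\sum_rO(q\varepsilon_r)=\sum_rO(S_rJ_{2r})=O(\tau^5).$$
By (14), each of the two intervals $I_{1,q}$ covers all but a fraction $O(\tau)$ of $W_d$, so they overlap. Part 3 follows. ∎

**Remark V.3.** As the delay falls below $\tau_d^+$, the optimal proportion of agents of degree $d+1$ passes through arbitrarily small positive values. On $I_{r,j}$, almost all these agents are at least $2r$ links from the nearest other one. Thus there is no bound on the distance over which optimality constrains their placement.

## VI. NUMERICAL EXAMPLES

Since $d_0$ is not explicit, we do not claim that Theorem V.2 applies at the delays simulated in [1]. Lemma III.1 does give an elementary bound for every delay and every admissible unweighted graph:
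$$\rho(G;\tau)\ge\tau\Big[(n-1)F(z)+2.33\big(n\tau z-\tfrac14n\tau^2-z^2\big)\Big].\tag{21}$$
To see this, sum $F(x)\ge F(z)+2.33(x-z)^2$ over the nonzero eigenvalues of $\tau L$. Use $\operatorname{Tr}L=n\bar d$ and $\operatorname{Tr}L^2\ge n(\bar d^2+\bar d)$, and minimize over the average degree $\bar d$.

**Example VI.1.** We read the growing and sparsification experiments of [1] with unit weights and with deviation from the average as the output.

| $n$ | $\tau$ | Weighted limit $\tau(n-1)F(z)$ | Bound (21) | Greedy value in [1] |
|---|---|---|---|---|
| 125 | 0.017 | 3.229 | 3.269 | 3.27 |
| 800 | 0.019 | 23.256 | 23.726 | 23.7 |

Both greedy designs are optimal among unweighted graphs to the reported precision. Their gaps to the weighted limit are accounted for by the restriction to unit weights.

## VII. DISCUSSION AND CONCLUSION

For small delays, a large optimal unweighted network is usually locally a regular tree, of degree nearest to $z/\tau-(\sin z)/2$. Between two consecutive degrees, the optimum runs through two infinite families of irregular trees, which meet at the biregular tree. Each of these optimal values is approached by lifts of an explicit finite graph. The performance differences between neighboring phases are very small, so the result concerns the structure of the optimum more than a practical gain.

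Two matters remain open. We have not computed $d_0$, and we do not know whether the same picture holds down to degree three. We have also not determined the optimum in the short gaps between the intervals $I_{r,j}$. Expansion (15) resembles (11), with defects in the role of marked nodes. This suggests that the gaps contain further families of phases, but we have not proved it.

## APPENDIX

**Lemma A.1.** Let $G$ have $n$ nodes and degrees below $\pi/(2\tau)$, where $n$ is large in terms of $\tau$. There is $G'\in\mathcal G_d$ on the same nodes with two properties.

- For all but $O_\tau(1)$ nodes, $\deg_{G'}v$ is the element of $\{d,d+1\}$ nearest to $\deg_Gv$.
- The graphs differ in at most $\frac32\sum_v|\deg_Gv-\deg_{G'}v|+O_\tau(1)$ links.

*Proof.* Apply the following moves for as long as possible.

- Join two nonadjacent nodes of degree below $d$.
- Take two nodes $v,w$ of degree above $d+1$ at distance at least four. Delete links $vv'$ and $ww'$, and insert $v'w'$.

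Each move changes at most three links. It brings two degrees one step closer to $\{d,d+1\}$ and preserves all other degrees. When no move is possible, only $O_\tau(1)$ nodes have degrees outside $\{d,d+1\}$.

Next delete links until no degree exceeds $d+1$. Repair each remaining unit of deficiency at a node $v$ by joining $v$ to a non-neighbor of degree at most $d$. If there is none, choose a link $xy$ with both ends outside the closed neighborhood of $v$. Both ends have degree $d+1$, and we replace $xy$ by $vx$. These final steps change $O_\tau(1)$ links. ∎

**Lemma A.2.** For connected $H\in\mathcal G_d$ and all large $n$, there are admissible graphs $G_n$ with $n$ nodes such that $\rho(G_n;\tau)/n\to\tau B(H)/|H|$.

*Proof.* We use the following theorem of Amit and Linial [16]. If $H$ is connected and has more links than nodes, then with probability tending to one, a uniformly random $k$-lift of $H$ has edge expansion at least a positive constant depending only on $H$.

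The expected number of cycles of each fixed length in a random lift is bounded. We can therefore choose expanding lifts with $o(k)$ cycles of each length. Take $k=\lfloor n/|H|\rfloor$ and attach the remaining nodes as leaves at distinct nodes.

The expansion stays bounded below, and so does $\lambda_2$, by Cheeger's inequality. Also $\tau\lambda_n\le2\tau(d+2)\le3/2$. Thus the nonzero eigenvalues of $\tau L$ lie in a fixed compact subinterval of $(0,\pi/2)$. Their normalized moments converge to those of $\tau\tilde L_H$. Uniform polynomial approximation of $F$ completes the proof. ∎

## REFERENCES

[1] Y. Ghaedsharaf, M. Siami, C. Somarakis, and N. Motee, "Performance improvement in noisy linear consensus networks with time-delay," arXiv:1810.08287, 2018.

[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

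[3] D. Hunt, G. Korniss, and B. K. Szymanski, "Network synchronization in a noisy environment with time delays: Fundamental limits and trade-offs," *Phys. Rev. Lett.*, vol. 105, 2010.

[4] S. Hod, "Analytic treatment of the network synchronization problem with time delays," *Phys. Rev. Lett.*, vol. 105, 2010.

[5] L. Ballotta, M. R. Jovanović, and L. Schenato, "Optimal network topology of multi-agent systems subject to computation and communication latency," arXiv:2101.10394, 2021.

[6] L. Ballotta and V. Gupta, "Faster consensus via a sparser controller," arXiv:2302.01021, 2023.

[7] S. Kar, S. Aldosari, and J. M. F. Moura, "Topology for distributed inference on graphs," arXiv:cs/0606052, 2006.

[8] Y. Yazıcıoğlu, W. Abbas, and M. Shabbir, "Structural robustness to noise in consensus networks: Impact of degrees and distances, fundamental limits, and extremal graphs," arXiv:1908.11308, 2019.

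[9] J. R. Johnson and M. Walters, "Optimal resistor networks," arXiv:2206.08095, 2022.

[10] S. Ben-Shimon, I. Eisner, and S. Hoory, "A new lower bound on the spectral radius of graphs with prescribed average degree," arXiv:2607.17895, 2026.

[11] J. Hubbard, "Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts," *Phys. Rev. B*, vol. 17, 1978.

[12] P. Bak and R. Bruinsma, "One-dimensional Ising model and the complete devil's staircase," *Phys. Rev. Lett.*, vol. 49, 1982.

[13] B. D. McKay, "The expected eigenvalue distribution of a large regular graph," *Linear Algebra Appl.*, vol. 40, 1981.

[14] Y. Watanabe and K. Fukumizu, "Graph zeta function in the Bethe free energy and loopy belief propagation," in *Advances in Neural Information Processing Systems*, 2009.

[15] K. Aomoto, "Algebraic equations for Green kernel on a tree," *Proc. Japan Acad. Ser. A*, vol. 64, 1988.

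[16] A. Amit and N. Linial, "Random lifts of graphs: Edge expansion," *Combin. Probab. Comput.*, vol. 15, pp. 317–332, 2006.

[17] D. Aldous and R. Lyons, "Processes on unimodular random networks," *Electron. J. Probab.*, vol. 12, 2007.
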